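\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RC}{\operatorname{RC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}

\begin{document}

\title{On the Complexity of the Recursive Credible Core of Dynamic Cooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lehrer and Scarsini propose that a deviation in a dynamic cooperative game should count only if it is itself immune to credible deviations of smaller coalitions. We study the core defined by this recursion, which differs from the policy-based credible core that they go on to analyze.

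For continuous Markovian games with $n\ge3$ players, non-emptiness of this core is complete for the level $\bS^1_{n-2}$ of the projective hierarchy. The lower bound holds for every discount factor, even if each coalition's worth is a nondecreasing Lipschitz function of its last total share. For rational discount factors, the effective version holds for rational piecewise linear games, which need not be monotone.

For this core, no analytic criterion can replace their characterization of the $\varepsilon$-stable core once there are four players. No one-deviation test of Borel policies can characterize non-emptiness once there are five. There is a finitely described five-player game in which this core is non-empty if and only if a non-constructible real exists.

\bigskip
\noindent AMS Subject Classification: Primary 91A12, Secondary 91A25, 03E15, 03D35.

\noindent \emph{Journal of Economic Literature} classification numbers: C71, C73.

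\noindent Keywords: credible core, stable core, one-deviation principle, projective hierarchy.
\end{abstract}

\section{Introduction}

In a static cooperative game it makes no difference whether objections are required to be credible. If the proposal of a blocking coalition is blocked by a sub-coalition, then that sub-coalition also blocks the original allocation. Ray (1989) deduced that credibility leaves the core unchanged.

Lehrer and Scarsini (2013), henceforth LS, study games in which today's allocation determines tomorrow's worths, and a coalition that leaves continues in a dynamic game of its own. Their stable core admits every profitable deviation as an objection. In their introduction they also describe a recursive requirement: a deviation counts only if it withstands the deviations of smaller coalitions, which are judged by the same standard. We call the resulting solution the \emph{recursive credible core}.

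The formal definition of the credible core in LS avoids this recursion. It asks for a policy that is stable in every subgame, and it satisfies a one-deviation principle. For the stable core LS give a criterion for approximate non-emptiness when players are patient. It assumes that the worth of the grand coalition is constant, and that each coalition's worth is a monotone function of its own last share.

We ask whether these two results extend to the recursive notion. They do not, and the obstruction can be measured exactly. Non-emptiness of the recursive credible core with $n\ge3$ players can be expressed with $n-2$ alternating quantifiers over real numbers, followed by a Borel condition (Theorem~\ref{th:upper}). We prove that none of these quantifiers can be removed.

The first lower bound, Theorem~\ref{th:monotone}, holds for monotone dynamics and for all discount factors at once. With one more player we can also keep the worth of the grand coalition equal to $1$ and obtain a gap (Theorem~\ref{th:gap}). Either every sequence of allocations is credible, or every sequence faces a credible objection that gains more than the whole worth of the grand coalition. Thus neither patience nor a tolerance for small gains in the grand coalition restores a simple criterion.

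The second lower bound, Theorem~\ref{th:PL}, concerns piecewise linear games given by finitely many rational numbers, without monotonicity. For a rational discount factor the $n$-player decision problem is $\Sigma^1_{n-2}$-complete. Every sentence of second-order arithmetic is therefore equivalent to the non-emptiness of the recursive credible core of a game that can be computed from it. Five is the least number of players for which forcing can change the answer.

\subsection{Existing literature}

The recursion comes from the coalition-proof equilibrium of Bernheim, Peleg and Whinston (1987) and from Ray (1989). Credible deviations over time appear in the weak sequential core, studied for finite horizons by Kranich, Perea and Peters (2005), Predtetchinski, Herings and Perea (2006), and Habis and Herings (2010). We know of no earlier determination of the complexity of the recursive notion in the model of LS.

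Non-Borel objects have long been familiar in dynamic programming (Blackwell, Freedman and Orkin, 1974). Prikry and Sudderth (2016) show that the measurability of the value of a parametrized game depends on the axioms of set theory. Here the axioms affect the existence of a solution in one discounted game with finitely many rational parameters. A finite-dimensional precedent for gaining one level of a hierarchy with each player is Jeroslow's (1985) theorem on multilevel linear programs and the polynomial hierarchy.

Our constructions borrow several standard devices. Cantor sets of independent numbers go back to von Neumann (1928). Storing stacks in real numbers is as in Moore (1990) and Koiran, Cosnard and Garzon (1994). The link between unbounded choice and $\Sigma^1_1$ is studied by Apt and Plotkin (1986). Treating continuation payoffs as state variables follows Abreu, Pearce and Stacchetti (1990).

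Section~\ref{sec:example} shows why Ray's argument fails over time. Sections~\ref{sec:model} and~\ref{sec:cores} define the games and the solutions. Section~\ref{sec:nonempty} proves the bounds, Section~\ref{sec:one} applies them to the one-deviation principle, and Section~\ref{sec:final} discusses their scope.

\section{A motivating example: A consortium that cannot last}\label{sec:example}

Three firms together earn $1$ in every period. Firms 1 and 2 can leave at any time and earn $3$ per period as a consortium. Either of them can also operate alone, provided that it has enough capital. After receiving $c$, it earns $U(c)$ alone in the next period, where $U=0$ on $[0,1]$, $U=4$ on $[3/2,4]$, and $U$ is linear in between. Single firms start with nothing, and all other coalitions always earn nothing.

The consortium improves on every sequence of allocations, so the stable core is empty. However, in its first period the consortium must pay at least $3/2$ to one of its members. That firm then leaves and earns $4$ forever. The threat to form the consortium is therefore not credible.

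Ray's argument would now have the single firm object to the grand coalition directly. It cannot, because the grand coalition never pays it more than $1$. Its opportunity is created by the first deviation. Hence every sequence of allocations is immune to credible objections.

\section{Dynamic cooperative games}\label{sec:model}

\subsection{Dynamic of the game}

Let $N=\{1,\dots,n\}$, and fix a bound $K>0$, which is only a choice of units. Coalitions are non-empty. Write $x(R)=\sum_{i\in R}x(i)$ and $X_S=\{x\in\mathbb R_+^S:x(S)\le K\}$.

A \emph{game} $G$ specifies for each coalition $S$ an initial worth $a_S\in[0,K]$ and a continuous function $V_S:X_S\to[0,K]$. If the members of $S$ have just received $x$, then on their own they can divide $V_S(x)$ in the next period. In the notation of LS, $a_S=v_1^S(S)$, $V_S(x)=V(S;x)(S)$ and $B=0$. The other entries of their stage games play no role in stability. With the uniform metric, the games form a Polish space.

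A \emph{position} is a list $p=(p_R)_R$ of the worths available to coalitions in the coming period. The initial position is $(a_R)_R$. An allocation $x$ \emph{generates} the position $(V_R(x_R))_R$, where $x_R$ is the restriction of $x$ to $R$. An \emph{$S$-plan from $p$} is a sequence $x_1,x_2,\dots$ in $X_S$ whose \emph{totals} satisfy
\[
x_1(S)=p_S,\qquad x_{t+1}(S)=V_S(x_t)\quad(t\ge1).
\]
Its position at date $0$ is $p^0=p$. Its position $p^t$ at date $t\ge1$ is the one generated by $x_t$.

\subsection{Discounting future payoffs}

Fix a discount factor $\delta\in(0,1)$. After date $t\ge0$ a plan promises the vector
\[
W_t=\sum_{s\ge1}\delta^{s-1}x_{t+s},\qquad\text{so that}\qquad W_t=x_{t+1}+\delta W_{t+1}.
\]
The \emph{value} of an $S$-plan is $W_0(S)$.

We shall often use \emph{signed coordinates}. For a constant $L$, we replace every share $x(i)$ by $\xi(i)=x(i)-L$ and subtract $|R|L$ from every worth of $R$. Shares are then bounded below by $-L$. No comparison between two payoff streams of the same coalition is affected.

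\subsection{Two classes of games}

A game is \emph{monotone} if $V_S(x)=U_S(x(S))$ for continuous nondecreasing functions $U_S$. This is the form of dynamic used by LS in their Theorem~5.6.\footnote{Numbers of results in LS refer to arXiv:1203.2832.} In a monotone game all $S$-plans from a given position have the same totals.

A game is \emph{rational piecewise linear} if $K$ and all $a_S$ are rational, and each $V_S$ is affine with rational coefficients on the simplices of a finite rational triangulation of $X_S$. Such a game has a finite description.

\section{The stable and recursive credible core solutions}\label{sec:cores}

Consider an $S$-plan. An \emph{objection} of $R\subseteq S$ at date $t\ge0$ is an $R$-plan from $p^t$ whose value exceeds $W_t(R)$. Its \emph{gain} is $1-\delta$ times the excess. A plan is \emph{stable} if there is no objection to it. The stable core consists of the stable $N$-plans from the initial position.

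\begin{definition}[Recursive credible core]\label{def:RC}
By induction on $|S|$, an $S$-plan is \emph{credible} if no coalition $R\subsetneq S$ has a credible objection to it at any date.
\begin{enumerate}[(i)]
\item The \emph{recursive credible core} $\RC(G,\delta)$ is the set of credible $N$-plans from the initial position.
\item The set $\RC_\varepsilon(G,\delta)$ consists of the $N$-plans from the initial position to which no $R\subsetneq N$ has a credible objection with gain greater than $\varepsilon$.
\end{enumerate}
\end{definition}

A single player has exactly one plan from each position, and that plan is credible.

\begin{remark}
A stable plan is credible and has maximal value. So if every coalition has a stable plan wherever it may form, every objection can be replaced by a credible one. Definition~6.1 of LS, which asks for stable continuations after all histories, addresses this situation. Definition~\ref{def:RC} also covers games, like that of Section~\ref{sec:example}, in which credibility removes some threats. Our lower bounds concern Definition~\ref{def:RC}.
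\end{remark}

\section{Non-emptiness of the recursive credible core}\label{sec:nonempty}

We recall some terminology; see Kechris (1995) and Moschovakis (2009). A subset of a Polish space is $\bS^1_1$, or \emph{analytic}, if it is a projection of a Borel set. The $\bP^1_k$ sets are the complements of the $\bS^1_k$ sets, and the $\bS^1_{k+1}$ sets are the projections of the $\bP^1_k$ sets. Let $\C=\{0,1\}^{\mathbb N}$. A set is \emph{hard} for one of these classes if every subset of $\C$ in the class is a continuous preimage of it. It is \emph{complete} if it also belongs to the class. A hard set belongs neither to the dual class nor to a lower level, and in particular it is not Borel.

The effective classes $\Sigma^1_k$ are defined by $k$ alternating quantifiers over reals, the first existential, in front of an arithmetical condition. For sets of finite objects, completeness refers to computable many-one reductions.

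\subsection{The upper bound}

\begin{theorem}\label{th:upper}
Let $n\ge3$ and $\delta\in(0,1)$. The set of $n$-player games with $\RC(G,\delta)\ne\varnothing$ is $\bS^1_{n-2}$. If $\delta$ is rational, the descriptions of the rational piecewise linear games in this set form a $\Sigma^1_{n-2}$ set.
\end{theorem}

\begin{proof}
Let $\mathcal K_S$ be the set of triples $(G,p,x)$ such that $x\in X_S^{\mathbb N}$ is a credible $S$-plan from $p$. Let $\mathcal O_S$ be the set of triples $(G,p,w)$ such that some credible $S$-plan from $p$ has value greater than $w$. Being a plan is a closed condition. A plan is credible if and only if
\[
(G,p^t,W_t(R))\notin\mathcal O_R\qquad\text{for all }t\ge0\text{ and }R\subsetneq S,
\]
and $p^t$ and $W_t$ are continuous in $(G,p,x)$.

If $|S|=1$, then $\mathcal O_S$ is open. Hence $\mathcal K_S$ is closed if $|S|=2$. In that case the existence of a credible plan of value at least $w+1/k$ is a closed condition, by compactness of $X_S^{\mathbb N}$. So $\mathcal O_S$ is $F_\sigma$. If $|S|=3$, it follows that $\mathcal K_S$ is $G_\delta$ and $\mathcal O_S$ is $\bS^1_1$. By induction, if $|S|=m\ge4$, then $\mathcal K_S$ is $\bP^1_{m-3}$ and $\mathcal O_S$ is $\bS^1_{m-2}$. Finally, $\RC(G,\delta)\neq\varnothing$ means that $(G,(a_R)_R,-1)\in\mathcal O_N$.

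For rational data all these continuous maps are computable, uniformly in the description, and $X_S^{\mathbb N}$ is effectively compact. The same induction gives the effective bound.
\end{proof}

\subsection{Monotone games}

\begin{theorem}\label{th:monotone}
Let $n\ge3$ and let $E\subseteq\C$ be $\bS^1_{n-2}$. There are monotone $n$-player games $G_\alpha$, $\alpha\in\C$, such that for every $\delta\in(0,1)$,
\[
\RC(G_\alpha,\delta)\ne\varnothing\quad\Longleftrightarrow\quad\alpha\in E.
\]
These games have the same $1$-Lipschitz functions $U_S$. They differ only in $a_N$, which is continuous in $\alpha$. In particular, non-emptiness is $\bS^1_{n-2}$-complete for monotone games.
\end{theorem}

The proof uses the chain of coalitions $T_m=\{1,\dots,m\}$. The worth of $T_m$ encodes several points of $\C$, and the share that $T_m$ gives to player $m$ selects one more. The remainder goes to $T_{m-1}$ and encodes the longer list. Since $T_{m-1}$ gains by leaving, $T_m$ holds together exactly when it can select a point for which $T_{m-1}$ falls apart. The difficulty is to enforce this with monotone functions, each of which serves in all subgames.

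\subsubsection*{Codes}

Every analytic set is the projection along $\C$ of a $G_\delta$ set. Hence $E$ has the following normal form. Write $y=(y_3,\dots,y_{n+1})\in\C^{n-1}$, with $y_{n+1}=\alpha$. There are closed sets $F_0,F_1,\ldots\subseteq\C^{n-1}$ such that, if $A_2(y)$ means $y\in\bigcup_tF_t$ and
\begin{equation}\label{eq:normal}
A_m(y_{m+1},\dots)\quad\Longleftrightarrow\quad\exists y_m\ \neg A_{m-1}(y_m,y_{m+1},\dots)
\end{equation}
for $3\le m\le n$, then $E=\{\alpha:A_n(\alpha)\}$.

Let $\nu$ be an injection from the pairs (index, finite binary word) into $\{3,4,\dots\}$. For $3\le j\le n+1$ and $\eta\in\C$, with prefixes $\eta|k$, define the \emph{code}
\[
\gamma_j(\eta)=\sum_{k\ge0}2^{-\nu(j,\eta|k)!}.
\]
The maps $\gamma_j$ are continuous, and
\[
u_m=u_m(y):=1+\sum_{j=m}^{n+1}\gamma_j(y_j)\in I:=[1,3/2].
\]

\begin{lemma}\label{lm:indep}
The number $1$ and the codes $\gamma_j(\eta)$, indexed by all pairs $(j,\eta)$, are linearly independent over $\mathbb Q$.
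\end{lemma}

\begin{proof}
Two different pairs share only finitely many exponents. A non-trivial integer combination of codes is therefore of the form $\sum_rc_r2^{-r!}$, with bounded integers $c_r$ of which infinitely many are non-zero. Suppose it is rational with denominator $q$. Then $q2^{r!}\sum_{s>r}c_s2^{-s!}$ is an integer that tends to $0$. So the tails eventually vanish, and so do the $c_r$, a contradiction.
\end{proof}

\subsubsection*{The game}

We use signed coordinates with $L=2n+2$ and $K=nL+1$. Put
\[
\lambda=2^{-n},\qquad s_m=(\lambda/2)^{n-m}\quad(3\le m\le n),\qquad\sigma_t=\lambda^ts_3.
\]
The intervals $\lambda^ts_mI$, $t\ge0$, are the \emph{bands of index $m$}. Since
\begin{equation}\label{eq:residue}
\log_2(\lambda^ts_m)\equiv m\pmod n,
\end{equation}
the bands are pairwise disjoint.

For $3\le m<n$, let $\varphi_m(d)=\lambda d/2$ on the band $s_{m+1}I$. Let $\varphi_m(d)=\lambda d$ outside $(s_{m+1}/2,\,2s_{m+1})$, and interpolate linearly on the two remaining intervals. By \eqref{eq:residue}, no band starts at $s_{m+1}/2=s_m/\lambda$. Hence $\varphi_m(d)=\lambda d$ on every band other than $s_{m+1}I$.

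The pair $T_2$ needs a different continuation for each date at which it may leave. For $t\ge0$ and $u\in I$ put $h_t(u)=1-2^{-t-2}(3-u)$. Then
\begin{equation}\label{eq:h}
1/2\le h_t(1)\le h_t(u)<h_{t+1}(1)<1.
\end{equation}
Let $\varphi_2(\sigma_tu)=\sigma_{t+1}h_t(u)$ for $u\in I$. Let $\varphi_2(d)=\lambda d$ outside the disjoint intervals $(\sigma_th_t(1),\,2\sigma_t)$, $t\ge0$, and interpolate linearly elsewhere. By \eqref{eq:residue}, no band starts at $\sigma_t/2$, so $\varphi_2(d)=\lambda d$ on all bands of index at least $4$. By \eqref{eq:h}, the same identity holds at the points $\sigma_rh_t(u)$ with $r>t$.

Set $U_{T_m}(c)=-\varphi_m(-c)$ for $2\le m<n$. Set $U_R(c)=\lambda c$ for all other coalitions with at least two members. For single players define
\begin{align*}
Z_1&=\{0\}\cup\{-\lambda^ts_mu_m(y):t\ge0,\ 3\le m\le n,\ y\in\C^{n-1}\}\\
&\qquad\ \ \cup\{-\sigma_rh_t(u_3(y)):r>t\ge0,\ y\in F_t\},\\
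Z_2&=\{0\},\\
Z_m&=\{0\}\cup\{\lambda^ts_m\gamma_m(\eta):t\ge0,\ \eta\in\C\}\qquad(3\le m\le n),
\end{align*}
and
\[
U_i(c)=\lambda c+\lambda\dist(c,Z_i).
\]
Each $Z_i$ is closed, because only finitely many of its compact pieces reach outside a given neighborhood of $0$. Also $\lambda Z_i\subseteq Z_i$.

Every $U_R$ is nondecreasing, $1$-Lipschitz, and fixes $0$. So $U_R(c)$ lies between $0$ and $c$, and in the original coordinates $U_R$ maps $[0,K]$ into itself. The signed initial worths are $-u_{n+1}$ for $N$ and $-|R|L$ for $R\ne N$. This defines $G_\alpha$.

Let $D_R(c)=\sum_{s\ge1}\delta^{s-1}U_R^s(c)$, where $U_R^s$ is the $s$-th iterate. This is the value to $R$ of leaving after a share $c$. Put $\kappa=\lambda/(1-\lambda\delta)$. The next lemma shows that single players alone leave a coalition very little freedom.

\begin{lemma}\label{lm:rigid}
Suppose that an $S$-plan has totals $c,\lambda c,\lambda^2c,\dots$, and that no single player has an objection at a date $t\ge1$. Then $\xi_t=\lambda^{t-1}\xi_1$ for all $t$, and $\xi_1(i)\in Z_i$ for all $i\in S$.
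\end{lemma}

\begin{proof}
We have $U_i^s(d)\ge\lambda^sd$ for all $s$ and $d$. Hence $D_i(d)\ge\kappa d$, with equality exactly when $d\in Z_i$. For $t\ge1$ the hypotheses give
\[
W_t(i)\ge D_i(\xi_t(i))\ge\kappa\xi_t(i),\qquad W_t(S)=\kappa\xi_t(S).
\]
So all these inequalities are equalities. Thus $\xi_t(i)\in Z_i$, and $\kappa\xi_t=\xi_{t+1}+\delta\kappa\xi_{t+1}$, which says that $\xi_{t+1}=\lambda\xi_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:monotone}]
By Lemma~\ref{lm:indep}, each element of $Z_i$ is a unique rational combination of $1$ and the codes. For $i\ge2$ the coefficient of $1$ is zero. For the non-zero elements of $Z_1$ it is
\[
-\lambda^ts_m\qquad\text{or}\qquad-\sigma_r(1-2^{-t-1}).
\]
These numbers are all different. Indeed, those of the first kind are distinguished by \eqref{eq:residue}. In the second kind, the odd factor $2^{t+1}-1$ determines $t$, and then $r$ is determined. Such a number is minus a power of two only if $t=0$. Its exponent is then congruent to $2$ modulo $n$, which does not occur in the first kind.

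For $3\le m\le n$ define an allocation $\xi^m=\xi^m(y)$ of $T_m$ by
\[
\xi^m(1)=-s_mu_m,\qquad\xi^m(m)=s_m\gamma_m(y_m),\qquad\xi^m(i)=0\quad(1<i<m).
\]
Its total is $-s_mu_{m+1}$. Call $\xi^m,\lambda\xi^m,\lambda^2\xi^m,\dots$ a \emph{canonical plan}.

\medskip
\emph{Step 1. The pair $T_2$ has a credible plan from the position generated by $\lambda^t\xi^3(y)$ if and only if $y\in F_t$.}

The share of $T_2$ is $-\sigma_tu_3$, so its totals after leaving are $-\sigma_rh_t(u_3)$, $r=t+1,t+2,\dots$. By Lemma~\ref{lm:rigid}, a credible plan gives $0$ to player 2, and its first total lies in $Z_1$. Comparing the coefficients of $1$, and then those of the codes, gives $y\in F_t$.

Conversely, let $y\in F_t$ and assign every total to player 1. At dates after $0$ each player obtains by leaving exactly what the plan promises. At date $0$ player 2 obtains $0$. Player 1 obtains the stream $-\sigma_ru_3$, $r>t$, which is worse than the plan because $h_t(u_3)<u_3$. So the plan is credible.

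\medskip
\emph{Step 2. For $3\le m<n$ let $\pi_m$ be the position generated by $\xi^{m+1}(y)$, and let $\pi_n$ be the initial position. Every credible $T_m$-plan from $\pi_m$ is canonical, with the given $y_{m+1},\dots,y_{n+1}$ and some $y_m$.}

The totals of $T_m$ are $-\lambda^ts_mu_{m+1}$, $t\ge0$, so Lemma~\ref{lm:rigid} applies. In the equation $\sum_{i\le m}\xi_1(i)=-s_mu_{m+1}$, the coefficient of $1$ forces $\xi_1(1)=-s_mu_m(y')$ for some $y'$. Codes of index $j>m$ occur in no other share, so $y'_j=y_j$ for these $j$. The codes of index $m$ give $\xi_1(m)=s_m\gamma_m(y'_m)$. The codes of lower index, together with $Z_2=\{0\}$, show that the other shares vanish.

\medskip
\emph{Step 3. No proper sub-coalition has an objection at date $0$ to a canonical $T_m$-plan from $\pi_m$.}

Let $m<n$, and let $\xi_0=(-s_{m+1}u_{m+1},0,\dots,0)$ be the restriction of $\xi^{m+1}$ to $T_m$. Each $\xi_0(i)$ lies in $Z_i$, and for $k<m$ we have $\varphi_k(d)=\lambda d$ on the bands of index $m+1$. Hence every $R\subsetneq T_m$ obtains $\kappa\xi_0(R)$ by leaving. Moreover $\xi^m\ge\lambda\xi_0$ coordinatewise, because $s_mu_m\le\frac34\lambda s_{m+1}$. Therefore
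\[
W_0(R)=\xi^m(R)/(1-\lambda\delta)\ge\kappa\xi_0(R).
\]
If $m=n$, a proper coalition starts with $-|R|L$ and never has a positive total. Its value is below $-2$, whereas $W_0(R)\ge-\frac32/(1-\lambda\delta)>-2$.

\medskip
\emph{Step 4. The coalition $T_m$ has a credible plan from $\pi_m$ if and only if $A_m$ holds.}

We argue by induction on $m$. Consider a canonical $T_m$-plan at a date $t\ge1$. It promises $\kappa\xi_t(R)$ to $R\subsetneq T_m$. By the definition of the functions $U_R$, leaving yields exactly this amount, except when $R=T_{m-1}$ and either $m=3$ or $t=1$. In the exceptional cases the totals of $T_{m-1}$ after leaving are strictly larger than its planned shares. Every one of its plans is then an objection.

For $m=3$, Step 1 shows that a credible objection exists at some date if and only if $y\in\bigcup_tF_t$. For $m\ge4$, the position at date $1$ is $\pi_{m-1}$, and the induction hypothesis applies. In both cases, using Step 3, the canonical plan is credible if and only if $A_{m-1}(y_m,\dots,y_{n+1})$ fails. Step 2 and \eqref{eq:normal} complete the induction. The case $m=n$ is the theorem.
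\end{proof}

In $G_\alpha$ the worth of the grand coalition changes over time, and the gains from objections are small. One more player removes both features.

\begin{theorem}\label{th:gap}
Let $n\ge3$ and let $E\subseteq\C$ be $\bS^1_{n-2}$. There are monotone games $H_\alpha$ with $n+1$ players, continuous in $\alpha\in\C$, in which the grand coalition is always worth $1$, and such that for every $\delta\in(0,1)$:
\begin{enumerate}[\rm(i)]
\item if $\alpha\notin E$, every plan of the grand coalition belongs to $\RC(H_\alpha,\delta)$;
\item if $\alpha\in E$, then $\RC_\varepsilon(H_\alpha,\delta)=\varnothing$ for every $\varepsilon\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $G_\alpha$ in the original coordinates. Denote its player set by $T$, its functions by $\widehat U_R:[0,K]\to[0,K]$, and the initial worth of $T$ by $a=nL-u_{n+1}$. Let $\rho(s)=K\min\{1,\max\{s,0\}\}$. Add player $n+1$ and define
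\begin{align*}
U'_i(s)&=\max\bigl\{\rho(s-L-1),\ \min\{\widehat U_i(s),\rho(s-1)\}\bigr\}&&(i\in T),\\
U'_R(s)&=\min\{\widehat U_R(s),\rho(s-1)\}&&(R\subsetneq T,\ |R|\ge2),\\
U'_T(s)&=\max\bigl\{a,\ \min\{\widehat U_T(s),\rho(s-1)\}\bigr\}.
\end{align*}
The new grand coalition is always worth $1$, and the other coalitions containing $n+1$ are always worth $0$.

Every division of $1$ generates the same position $p^*$, which we take as the initial position. From $p^*$ the first total of $T$ is $a$, and every other proper coalition obtains $0$ forever. So only $T$ can object to the grand coalition. All its plans from $p^*$ have totals at least $a>2$, and hence are objections with gain greater than $1$. It remains to show that $T$ has a credible plan from $p^*$ if and only if $\alpha\in E$.

We check that Steps 1--4 remain valid with $\pi_n=p^*$. The case $m=n$ of Step 3 is now trivial. The new functions agree with the old ones on $[2,L+1]$ for single players, on $[2,K]$ for the other $R\subsetneq T$, and on $[a,K]$ for $T$. All shares in the plans exhibited in those steps lie in $[L-3/2,L+1/2]$. Thus the totals and deviation values computed along them are unchanged.

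The only other ingredient is Lemma~\ref{lm:rigid}, for plans of $S\subseteq T$ whose totals lie in $[|S|L-3/2,|S|L]$. A player who receives at least $L+2$ can now obtain $K>nL$ forever, and would object. So all shares are below $L+2$, and consequently all exceed $L-3/2-2(n-1)>2$. The interval $[2,K]$ is invariant under $\widehat U_i$, and $U'_i\ge\widehat U_i$ there. By monotonicity, a player with no objection in the new game has none in the old game. The lemma therefore still applies.
\end{proof}

Theorem~5.6 of LS concerns monotone games whose grand coalition is worth $1$. Its criterion says that for every $\varepsilon>0$ there are allocations satisfying certain inequalities, which involve limits of iterates of the $U_S$. Any condition of this form defines an analytic set of games. Taking $E$ analytic and not Borel in Theorem~\ref{th:gap}, so that $\C\setminus E$ is not analytic, gives the following.

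\begin{corollary}\label{cor:static}
Fix a number of players, at least four, and consider the monotone games whose grand coalition is always worth $1$. No analytic condition characterizes those games $G$ in which, for every $\varepsilon>0$, the set $\RC_\varepsilon(G,\delta)$ is non-empty for all $\delta$ close enough to $1$.
\end{corollary}

\subsection{Piecewise linear games}

The preceding construction stores arbitrary closed sets in a continuous function. We now show that finitely many rational numbers suffice, with no additional player, if monotonicity is dropped.

\begin{theorem}\label{th:PL}
Given $n\ge3$, a rational $\delta\in(0,1)$ and a $\Sigma^1_{n-2}$ sentence $\Phi$, one can compute a rational piecewise linear $n$-player game $G$ such that $\RC(G,\delta)\ne\varnothing$ if and only if $\Phi$ is true. Hence, for each such $n$ and $\delta$, non-emptiness is $\Sigma^1_{n-2}$-complete for these games.
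\end{theorem}

Players 1, 2 and 3 will run a program whose memory is their vector of promised payoffs. Each further player supplies one quantifier. Before proving the theorem we construct these two parts.

By Kleene's normal form, we can compute from $\Phi$ a primitive recursive predicate $\Theta$ with the following property. For $y=(y_4,\dots,y_n)\in\C^{n-3}$ let
\[
A_3(y)\quad\Longleftrightarrow\quad\exists(k_1,k_2,\dots)\in\mathbb N^{\mathbb N}\ \ \forall r\ \ \Theta(y|r,k_1,\dots,k_r),
\]
and define $A_4,\dots,A_n$ by \eqref{eq:normal}. Then $\Phi$ is equivalent to $A_n$. For a large even integer $b>\max\{2^n,1/\delta\}$ and $4\le j\le n$ put
\[
\beta_j(\eta)=2^{j-3}\sum_{k\ge1}\eta(k)b^{-k},\qquad\theta_j=\frac{2^{j-3}}{b-1},\qquad z_m=\sum_{j=m}^n\beta_j(y_j),
\]
with $z_{n+1}=0$. Thus $\theta_j=\max\beta_j$ and $\sum_j\theta_j\le1$. The $k$-th digit of $z_4$ in base $b$ is even and lists the $k$-th bits of $y_4,\dots,y_n$.

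\subsubsection*{A machine}

A \emph{machine} has finitely many states. Its configurations are triples $(q,v_1,v_2)$, with $q$ a state and $v_1,v_2\in[0,1]$. An \emph{ordinary instruction} from $q$ to $q'$ is a rational map
\[
(v_1,v_2)\longmapsto(\mu_1v_1+d_1,\ \mu_2v_2+d_2),\qquad\mu_1,\mu_2\ne1/\delta,
\]
from a closed rational rectangle in $[0,1]^2$, possibly degenerate, into $[0,1]^2$. There is at most one such instruction for each ordered pair of states. There is also one \emph{guess} instruction, between two distinct states $g$ and $g'$:
\[
(g,v_1,0)\longmapsto(g',v_1/\delta,w),\qquad\text{with any }w\in(0,1].
\]
No ordinary instruction leaves $g$, and those that enter $g$ take values in $[0,\delta]\times\{0\}$. The initial state $q_0$ differs from $g$.

\begin{lemma}\label{lm:machine}
One can compute $b$ and a machine that has an infinite run from $(q_0,z_4,0)$ if and only if $A_3(y)$ holds.
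\end{lemma}

\begin{proof}
Represent a stack of even digits $d_1d_2\dots$ by $v=\sum_kd_kb^{-k}$, and the empty stack by $0$. Pushing $d$ is the map $v\mapsto(v+d)/b$. Popping $d$ is the map $v\mapsto bv-d$ on $[d/b,(d+1)/b]$, and these intervals are disjoint. Two stacks can carry out any Turing computation. We take $b$ large enough to provide work symbols distinct from the input digits.

The machine works in rounds. After round $r$ the second stack is empty. The first holds a finite record of $y|r$ and $k_1,\dots,k_r$, on top of the unread input.

The next round starts with $(v_1,0)\mapsto(\delta v_1,0)$, followed by the guess. This restores $v_1$ and puts some $w>0$ in the second register. Two instructions are then available. If $v_2\le1/b$, the machine may push a marker on the first stack, multiply $v_2$ by $b$, and repeat. If $v_2\ge1/b$, it may set $v_2=0$ and exit. Because $w>0$, this loop ends, and any finite number $k_{r+1}$ of markers can be produced. The machine then reads one more input digit, updates the record and evaluates $\Theta$. It stops if $\Theta$ fails.

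Every round is finite, so an infinite run exists exactly when $A_3(y)$ holds. The slopes used are $0,1,\delta,b,1/b$, none of which is $1/\delta$. Parallel instructions can be separated by inserting intermediate states.
\end{proof}

\subsubsection*{The first three players}

Choose positive integer labels $\ell_q$, with $\ell_g$ the smallest, such that the numbers $\ell_q-\delta\ell_{q'}$ for distinct ordered pairs $(q,q')$ differ by more than $3$. This is possible because they are distinct linear forms in the labels. In particular, the labels themselves differ by more than $3$. Encode configurations injectively by the zero-sum vectors
\[
\omega(q,v_1,v_2)=(\ell_q+v_1,\ v_2,\ -\ell_q-v_1-v_2).
\]
Let $e=\max_q\ell_q+3$ and $\one=(1,1,1)$. Let $P$ be a large integer and $\bar P=P/(1-\delta)$. Define $Q\subset\mathbb R^3$ as the union of the following \emph{cells}.
\begin{enumerate}[(a)]
\item Each ordinary instruction has a cell consisting of the points $\xi=P\one+\omega-\delta\omega'$, where $\omega$ and $\omega'$ encode a configuration and its successor under that instruction. Since $\mu_i\ne1/\delta$, both vectors are affine functions of $\xi$. Put $\omega^+(\xi)=\omega'$.
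\item The guess cell consists of the points $P\one+\omega(g,0,0)-\delta\omega(g',0,w)$ with $w\in[0,1]$. Note that $w=0$ is included.
\item The initial cell consists of the points $\xi=(P+e,P,P-e)+\frac{1+z}{3}\one$ with $z\in[0,1]$. Put $\omega^+(\xi)=\omega(q_0,z,0)$.
\end{enumerate}
The total is $3P+1+z$ on the initial cell and $3P$ on the others. Different cells have disjoint ranges of $\xi(1)$, and also of $\xi(2)+\xi(3)$. Within a cell any two coordinates determine the point. So each pair $R\subset T_3$ can recover $\xi\in Q$ from $\xi_R$.

We now prescribe worths in signed coordinates. Let $V_1=V_2=V_3=0$. For pairs $R\subset T_3$ and $\xi\in Q$ outside the guess cell, let
\[
V_R(\xi_R)=2\bar P+\omega^+(\xi)(R).
\]
At the point of the guess cell with parameter $w$, let
\[
V_{23}=2\bar P-\ell_{g'}-1,\qquad V_{13}=0,\qquad V_{12}=3\bar P+w.
\]
In addition, for each of the three pairs let
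\[
V_R(\xi_R)=\begin{cases}0&\text{if }\xi(R)\in[-1,0]\cup[2\bar P-e,2\bar P+e]\cup[4\bar P,\infty),\\ 3\bar P-\xi(R)&\text{if }\xi(R)\in[3\bar P,3\bar P+1].\end{cases}
\]
On $Q$ we have $|\xi(R)-2P|\le e+2$. We take $P$ so large that this range and the four intervals above are pairwise disjoint, and that all points of $Q$ have positive coordinates.

Finally, put $o_m=6\bar P+4m$. With $\dist$ denoting $\ell^1$ distance, let
\[
V_{T_3}(\xi)=\begin{cases}\max\{-1,\ 3P-2\dist(\xi,Q)\}&\text{if }\xi(T_3)\notin(o_4-1,o_4+2),\\ 3P+1+z&\text{if }\xi(T_3)=o_4+z,\ z\in[0,1].\end{cases}
\]
Values that have not been prescribed will not matter.

\begin{lemma}\label{lm:triple}
Let $p_{T_3}=3P+1+z$ with $z\in[0,1]$. If $T_3$ has a credible plan from $p$, then the machine has an infinite run from $(q_0,z,0)$. Conversely, given such a run, $T_3$ has a plan from $p$ with positive shares to which no proper sub-coalition has a credible objection at a date $t\ge1$.
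\end{lemma}

\begin{proof}
Consider a credible plan. All its totals after the first are at most $3P$. Suppose that some $\xi_t\notin Q$, so that the next total is below $3P$. Since all points of $Q$ have total at least $3P$, the shortfall then at least doubles in each period, until the total reaches $-1$ and stays there. Some player is eventually promised a negative amount, and objects. Hence $\xi_t\in Q$ for all $t$.

It follows that $\xi_1$ is the point of the initial cell with parameter $z$, and that all later totals equal $3P$. For $t\ge1$ write $W_t=\bar P\one+\omega_t$. The vector $\omega_t$ has sum zero, and
\begin{equation}\label{eq:promise}
\xi_{t+1}=P\one+\omega_t-\delta\omega_{t+1}.
\end{equation}

We next determine the credible objections of pairs. A pair whose first total lies in $[2\bar P-e,2\bar P+e]$ has total $0$ afterwards. It has a plan with non-negative shares, and this plan is credible because single players earn $0$. So, if $\xi_t$ is outside the guess cell, no pair has a credible objection at date $t$ exactly when $\omega_t(R)\ge\omega^+(\xi_t)(R)$ for all three pairs. Both vectors have sum zero, so this means
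\begin{equation}\label{eq:pin}
\omega_t=\omega^+(\xi_t).
\end{equation}
If $\xi_t$ is in the guess cell, then $\{2,3\}$ has no credible objection exactly when
\begin{equation}\label{eq:guard}
\omega_t(1)\le\ell_{g'}+1.
\end{equation}
In that case the totals of $\{1,2\}$ after leaving are $3\bar P+w,-w,0,0,\dots$. For $w=0$ this pair has a credible plan. For $w>0$ it has none, since after one period one of its members is promised a negative amount.

We show by induction that $\omega_1,\omega_2,\dots$ encode a run. By \eqref{eq:pin}, $\omega_1=\omega(q_0,z,0)$. Suppose the run has reached $\omega_t=\omega(q,v_1,v_2)$. If $\xi_{t+1}=P\one+\omega-\delta\omega'$ lies in an ordinary cell, then \eqref{eq:pin} gives $\omega_{t+1}=\omega'$, and \eqref{eq:promise} gives $\omega_t=\omega$. This is a legal move. If $\xi_{t+1}$ lies in the guess cell, then \eqref{eq:promise} gives
\[
\omega_{t+1}(1)=\ell_{g'}+(\ell_q-\ell_g+v_1)/\delta.
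\]
Since $\ell_g$ is the smallest label, \eqref{eq:guard} at date $t+1$ forces $q=g$. Hence $v_1\le\delta$, $v_2=0$, and $\omega_{t+1}=\omega(g',v_1/\delta,w)$. The pair $\{1,2\}$ is then promised at most $2\bar P+e<3\bar P$. It must have no credible plan, so $w>0$. This is a legal guess.

Conversely, let $\omega_1,\omega_2,\dots$ encode an infinite run. Take $\xi_1$ in the initial cell with parameter $z$, and define the later allocations by \eqref{eq:promise}. They lie in $Q$ and form a plan. The discounted sums telescope to $W_t=\bar P\one+\omega_t$ for $t\ge1$. Outside the guess cell \eqref{eq:pin} holds. In the guess cell \eqref{eq:guard} holds, $w>0$, and $\{1,3\}$ can obtain only $0$. Single players never object. So there is no credible objection at a date $t\ge1$.
\end{proof}

\subsubsection*{The remaining players}

For $j\ge4$ let $f_j(c)=\max\{-1,\ b\min\{c,\theta_j-c\}\}$ and
\[
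V_j(c)=\begin{cases}-\delta f_j(c)&\text{if }c\ge0,\\ \min\{-c/\delta,\ b\}&\text{if }c<0.\end{cases}
\]

\begin{lemma}\label{lm:cantor}
The value to player $j\ge4$ of leaving after a share $c$ is non-negative. It is zero if and only if $c\in\beta_j(\C)$.
\end{lemma}

\begin{proof}
In the stream $V_j(c),V_j^2(c),\dots$, each negative term has the form $-\delta f$ with $0<f\le b$, and is followed by $f$. The two cancel in the discounted sum. So the value is non-negative, and it vanishes exactly when no other positive term occurs. This happens exactly when $c$ and all its iterates under $f_j$ are non-negative, or equivalently lie in $[0,\theta_j]$. The points that never leave $[0,\theta_j]$ under this tent map form the Cantor set $\beta_j(\C)$.
\end{proof}

For $4\le m<n$ let
\[
V_{T_m}(\xi)=\begin{cases}0&\text{if }\xi(T_m)\notin(o_{m+1}-1,o_{m+1}+2),\\ o_m+\theta_m+z&\text{if }\xi(T_m)=o_{m+1}+z,\ z\in[0,1].\end{cases}
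\]
All coalitions not yet mentioned have $V_R=0$. Put
\[
c_3=3P+1+z_4,\qquad c_m=o_m+\theta_m+z_{m+1}\quad(4\le m\le n).
\]
The signed initial worth of $N$ is the rational number $c_n$, and the other signed initial worths are $0$.

All prescribed worths are bounded in absolute value by some integer $L$. We use it for the change of coordinates and take $K=(n+1)L$. For each coalition, the prescription is a continuous rational piecewise linear function on a finite union of closed rational polyhedra. To extend it, triangulate the domain compatibly and assign $0$ to the remaining vertices. All these steps are effective. They produce a rational piecewise linear game $G$.

\begin{proof}[Proof of Theorem~\ref{th:PL}]
Call a position \emph{quiet for $S$} if no $R\subsetneq S$ has a credible plan of positive value from it. If an $S$-plan from such a position has non-negative shares, no proper sub-coalition has a credible objection at date $0$. We prove the following claim by induction on $m\ge3$.

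\medskip
\emph{Let $p$ be quiet for $T_m$, with $p_{T_m}=c_m$. If $A_m(y_{m+1},\dots,y_n)$ holds, then $T_m$ has a credible plan of positive value from $p$. Otherwise it has no credible plan from $p$.}
\medskip

For $m=3$ this follows from Lemmas~\ref{lm:machine} and~\ref{lm:triple}. Let $m\ge4$. Since $c_m\in[o_m,o_m+1]$, every $T_m$-plan has totals $c_m,0,0,\dots$.

Suppose that some plan is credible. Each player can secure at least $0$ by leaving at date $1$, and $W_1(T_m)=0$. Hence $W_1=0$. By Lemma~\ref{lm:cantor} and the symmetry of $\beta_m(\C)$, we have $\xi_1(m)=\theta_m-\beta_m(y_m)$ for some $y_m$. The share of $T_{m-1}$ is therefore $o_m+z_m$, and its worth at $p^1$ is $c_{m-1}$. Because the plan is credible and $W_1=0$, the position $p^1$ is quiet for $T_m$. So it is quiet for $T_{m-1}$, and $T_{m-1}$ itself has no credible plan of positive value. By induction $A_{m-1}(y_m,\dots,y_n)$ fails. Thus $A_m$ holds.

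Conversely, choose $y_m$ for which $A_{m-1}$ fails. In the first period give $\theta_m-\beta_m(y_m)$ to player $m$, give $o_m+z_m$ to player 3, and give $0$ to the others. Give $0$ to everybody afterwards. The shares are non-negative, so there is no credible objection at date $0$.

At date $1$ single players obtain value $0$ by leaving. Pairs inside $T_3$ have share $0$ or at least $4\bar P$, and also obtain $0$. If $m\ge5$, then $T_3$ obtains $-1$ forever, and each $T_k$ with $4\le k\le m-2$ obtains $0$. So no proper coalition other than $T_{m-1}$ has a plan of positive value. In particular $p^1$ is quiet for $T_{m-1}$, and by induction $T_{m-1}$ has no credible plan. At later dates all shares are $0$ and no coalition has a plan of positive value. The plan is credible, which proves the claim.

A coalition whose first total is $0$ never has a positive total. So the initial position is quiet for $N$, and the claim for $m=n$ gives the reduction. Completeness follows from Theorem~\ref{th:upper}.
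\end{proof}

\begin{corollary}\label{cor:logic}
Fix a rational $\delta\in(0,1)$ and consider rational piecewise linear games.
\begin{enumerate}[\rm(i)]
\item With an unrestricted number of players, non-emptiness of $\RC(G,\delta)$ is many-one equivalent to truth in second-order arithmetic.
\item There is a five-player game for which ZFC proves that $\RC(G,\delta)\ne\varnothing$ if and only if there is a non-constructible real. If ZFC is consistent, it does not decide whether this set is empty.
\item With at most four players, whether $\RC(G,\delta)$ is empty has the same answer in the universe, in G\"odel's constructible universe, and in every forcing extension.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{th:upper} and~\ref{th:PL} are uniform in $n$, which gives (i).

The constructible reals form a $\Sigma^1_2$ set (Jech, 2003, Chapter 25), so the existence of a non-constructible real is a $\Sigma^1_3$ sentence. It is false in the constructible universe and true after adding a Cohen real. Theorem~\ref{th:PL} is proved in ZFC, and (ii) follows.

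With at most four players non-emptiness is a $\Sigma^1_2$ statement, by the proof of Theorem~\ref{th:upper}. Shoenfield's theorem (ibid.) says that such statements are absolute between transitive models of ZFC containing all the ordinals. This gives (iii).
\end{proof}

\section{The one-deviation principle}\label{sec:one}

A \emph{policy} $\sigma$ prescribes a feasible allocation after each finite history of allocations and splits. It determines a continuation $C_\sigma(h)$ after each history $h$. The one-deviation principle of LS (their Theorem~6.3) checks a policy by comparing $C_\sigma(h)$ with $C_\sigma(h')$, for the histories $h'$ that extend $h$ by one period.

One might hope that a more elaborate comparison would capture the recursive notion. Define a \emph{one-deviation test} to be any Borel set $\tau$ of tuples consisting of a game, two histories and two continuations. A policy \emph{passes} $\tau$ in $G$ if
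\[
(G,h,h',C_\sigma(h),C_\sigma(h'))\in\tau
\]
for all feasible histories $h$ and all their feasible one-period extensions $h'$.

\begin{corollary}\label{cor:one}
Let $n\ge5$ and $\delta\in(0,1)$. There is no one-deviation test $\tau$ such that, for all monotone $n$-player games $G$, the set $\RC(G,\delta)$ is non-empty if and only if some Borel policy passes $\tau$ in $G$.
\end{corollary}

\begin{proof}
A Borel policy is specified by countably many Borel sets of histories, one for each binary digit of each share. Borel sets admit a $\bP^1_1$ set of codes on which membership is uniformly both $\bS^1_1$ and $\bP^1_1$ (Kechris, 1995, Section 35.B). Hence the statement that a sequence of codes specifies a policy that is feasible in $G$ and passes $\tau$ is $\bP^1_1$. The games admitting such a policy form a $\bS^1_2$ set. By Theorem~\ref{th:monotone}, non-emptiness is $\bS^1_3$-hard for monotone games, so the two conditions differ.
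\end{proof}

\section{Final remarks}\label{sec:final}

\subsubsection*{Variants of the definition}
One may forbid objections at date $0$, so that a new coalition must play one period before it can split. The theorems are unchanged, since every restriction in the proofs comes from a date $t\ge1$. One may also require a credible plan to be efficient, by admitting all objections of $S$ itself. This adds a closed condition in Theorem~\ref{th:upper}. The lower bounds survive too, because each credible plan that we exhibit maximizes the value of its coalition at every date.

\subsubsection*{Smaller classes of games}
The games of Theorem~\ref{th:monotone} are monotone but not piecewise linear, and those of Theorem~\ref{th:PL} are piecewise linear but not monotone. We do not know the complexity when both properties are imposed. Our games are also not superadditive, and the superadditive case is left open.

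\subsubsection*{Approximate credibility}
In $\RC_\varepsilon$ the tolerance applies only to objections against the grand coalition, and the objections themselves must be exactly credible. Both constructions use exact equalities inside the subgames. They give no lower bound for the notion in which every deviating coalition has a positive tolerance of its own.

\end{document}
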